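# A Sharp Lower Bound for ReLU Neural Networks that Vanish on a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo-Enrich and Mroueh (2021) showed that an infinite-width two-layer ReLU network is not determined by its values on a ball $\mathcal B_R\subseteq\mathbb R^d$. We determine how far this non-uniqueness reaches. Among all networks of unit $\mathcal R$-norm that vanish on $\mathcal B_R$, a single neuron tangent to the ball has the largest $L^p(\mu)$ norm. This holds with constant one, for every dimension, every rotation-invariant distribution $\mu$ and every $p\ge2$. Consequently, two networks of bounded norm that coincide on $\mathcal B_R$ are $O(e^{-R^2/4})$-close on standard Gaussian data, even though such data lie at distance $\sqrt d$ from the origin. The null measures of Domingo-Enrich and Mroueh attain the $L^2$ bound on every sphere up to an absolute constant. We also find the exact stability exponent for networks that almost vanish on a ball. Two examples mark the limits of the inequality: it fails by an exponential factor for $p=1$, and also for Boolean data.

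## 1 Introduction

The size of the weights of a two-layer ReLU network is measured, at the level of functions, by the $\mathcal R$-norm of Ongie et al. (2020). On all of $\mathbb R^d$, a function of finite $\mathcal R$-norm determines the measure that describes its neurons, up to an obvious symmetry.

Domingo-Enrich and Mroueh (2021), henceforth [DM], localized this theory. They proved sparse approximation bounds on a ball $\mathcal B_R$ that charge only for the hyperplanes meeting the ball. They also found an infinite-dimensional space of *null measures*, which are carried by those hyperplanes and yet represent the zero function on $\mathcal B_R$. They proposed null measures as a source of mode connectivity for data supported in $\mathcal B_R$.

Both uses of the ball require it to contain the data. In high dimension this is demanding, because a standard Gaussian vector has norm about $\sqrt d$ while each of its projections is of order one. We ask how much smaller the ball can be. Equivalently, how large must the weights of a network be if it vanishes on $\mathcal B_R$ but is visible on data outside $\mathcal B_R$?

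A neuron-by-neuron estimate does not settle this. A neuron of a null measure may be active on half of the data, and cancellation is only known on a ball of negligible probability.

**Contributions.**

- We prove the optimal lower bound on the $\mathcal R$-norm of a network that vanishes on a ball (Theorem 1), and we construct null measures that attain it up to a constant (Proposition 2). As a result, sparse approximation in $L^2$ over $\mathcal B_\rho$ needs only the values of the target on a ball of radius about $\rho\sqrt{\log n/d}$ (Corollary 1).
- We show that in high dimension, an error $\epsilon$ on $\mathcal B_{\sqrt d}$ grows in the worst case to $\epsilon^{(2/\pi)\arcsin(\sigma^{-2})}$ on Gaussian data of variance $\sigma^2>1$, up to logarithmic factors (Theorem 2).
- Using Besicovitch sets, we show that Theorem 1 fails exponentially for $p=1$ (Theorem 3). For general subgaussian data we prove a dimension-free bound with polynomial decay in $R$, and show that polynomial decay is the best possible (Theorem 4).

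**Additional related work.** The closest result we know is due to Wojtowytsch (2022). He showed that a network equal to one on a ball, and to zero outside a concentric ball larger by a fixed factor, has norm exponential in $d$. That problem reduces to radial functions by averaging over rotations. Radial targets also underlie the depth separations of Eldan and Shamir (2016) and Safran et al. (2019). Averaging gives no information on null measures, whose networks have mean zero on every centered sphere.

Null components of integral representations are also studied by Sonoda et al. (2021). Sharp sparse approximation exponents in fixed dimension are given by Siegel (2023) and Yang and Shi (2026). We credit the tools that we borrow where they are used.

## 2 Framework

### 2.1 Notation

Throughout, $d\ge2$, $\mathcal B_R$ is the open Euclidean ball of radius $R$ centered at the origin, and $\gamma_\sigma=N(0,\sigma^2I_d)$. Rotation-invariant means invariant under $O(d)$. The letters $c,C$ denote positive constants, which are absolute unless a subscript says otherwise.

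A *network* is a function
$$f(x)=\int_{\mathbb S^{d-1}\times[0,\infty)}(\langle\omega,x\rangle-b)_+\,d\alpha(\omega,b)+\langle v,x\rangle+v_0,\tag{1}$$
where $\alpha$ is a finite signed measure. Its norm $\|f\|_{\mathcal R}$ is the infimum of the total variation $\|\alpha\|$ over all such representations. Since $(t)_+=(-t)_++t$, a negative bias can be made positive by changing the affine part. Hence this is the $\mathcal R$-norm of Ongie et al. (2020).

If $f(x)=\int e^{i\langle\xi,x\rangle}d\nu(\xi)$ for a finite complex measure $\nu$, we write $C_f=\int|\xi|^2d|\nu|$, as in Breiman (1993).

### 2.2 Existing results on balls

By Theorems 1 and 2 of [DM], if their local norm $\|f\|_{\mathcal R,\mathcal B_R}$ is finite, then $f$ coincides on $\mathcal B_R$ with a network of at most that norm. Moreover, $n$ neurons and an affine term approximate $f$ on $\mathcal B_R$ with error $O(R\|f\|_{\mathcal R,\mathcal B_R}/\sqrt n)$. Together with their Theorem 3 this gives the following fact, which also follows by applying Taylor's formula to each cosine.

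**(F)** A real function with $C_f<\infty$ coincides on $\mathcal B_R$ with a network of norm at most $2RC_f$.

Let $A$ be the set of densities $Y(\omega)b^{k'}$ on $\mathbb S^{d-1}\times(-R,R)$, where $Y$ is a spherical harmonic of degree $k$, $0\le k'<k-2$, and $k'\equiv k\pmod 2$. Theorem 5 of [DM] states that every even measure $\alpha$ on this set that lies in the weak closure of $\operatorname{span}(A)$ is a null measure, that is,
$$\int(\langle\omega,x\rangle-b)_+\,d\alpha(\omega,b)=0\qquad\text{for all }x\in\mathcal B_R.\tag{2}$$

### 2.3 Null networks

Let $\mathcal N_R$ be the space of networks that vanish on $\mathcal B_R$. If $f\in\mathcal N_R$ is written as in (1), then $v_0=0$. By dominated convergence,
$$0=\lim_{s\downarrow0}\frac{f(sx)}s=\int_{b=0}\langle\omega,x\rangle_+\,d\alpha+\langle v,x\rangle\qquad\text{for every }x .$$
Therefore
$$f(x)=\int_{b>0}(\langle\omega,x\rangle-b)_+\,d\alpha=f_{\rm in}(x)+f_{\rm out}(x),\tag{3}$$
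where $f_{\rm in}$ collects the neurons with $0<b<R$ and $f_{\rm out}$ those with $b\ge R$. Each neuron of $f_{\rm out}$ vanishes on the ball, so both parts belong to $\mathcal N_R$. We call $f$ *interior* if it has a representation (3) with no mass on $b\ge R$.

**Proposition 1.** *Every finite even measure on $\mathbb S^{d-1}\times(-R,R)$ satisfying (2) lies in the weak closure of $\operatorname{span}(A)$. The functions on $\mathbb R^d$ represented by these measures are exactly the interior elements of $\mathcal N_R$.*

The first assertion answers one of the two open questions of [DM]. It is a short consequence of the range theorem for the Radon transform (Appendix A). Our main subject is the size of these functions.

## 3 A sharp lower bound for null networks

The simplest element of $\mathcal N_R$ is the tangent neuron $(x_1-R)_+$. Put
$$\tau_p(R,\mu)=\|(x_1-R)_+\|_{L^p(\mu)}.$$

**Theorem 1.** *Let $\mu$ be a rotation-invariant probability measure on $\mathbb R^d$ and let $f\in\mathcal N_R$. For every $2\le p\le\infty$,*
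$$\|f\|_{L^p(\mu)}\le\tau_p(R,\mu)\,\|f\|_{\mathcal R}.\tag{4}$$
*Moreover, $\|\nabla f\|_{L^2(\mu)}\le\mu\{x_1>R\}^{1/2}\|f\|_{\mathcal R}$. Equality holds in both for the tangent neuron.*

The proof is in Appendix B. Its idea is to square the network before averaging. Each pair of neurons depends on only two coordinates, a fact familiar from the computation of arc-cosine kernels (Cho and Saul, 2009). The spherical means of $f^2$ are therefore a fractional integral of a planar quantity. Injectivity of fractional integration transfers the vanishing from the $d$-dimensional ball to a disc of the same radius, where the problem concerns the lengths of two arcs.

**Example 1.** Shifting the density of $x_1$ by $R$ gives
$$\tau_2(R,\gamma_1)\le e^{-R^2/4},\qquad \tau_2(R,\operatorname{Unif}(\mathcal B_\rho))\le\frac{\rho}{\sqrt{d+2}}\Big(1-\frac{R^2}{\rho^2}\Big)_+^{(d-1)/4}.\tag{5}$$
For the second bound, use $1-(s+t)^2\le(1-s^2)(1-t^2)$ for $s,t\ge0$. Thus every network that vanishes on $\mathcal B_1$ and has unit mean square on $\mathcal B_2$ has norm at least $(4/3)^{(d-1)/4}$, whether or not it is radial.

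**Remark 1.** Theorem 1 also solves the extremal problem for any bounded open convex set $\mathcal U$ containing the origin. Take $R=\operatorname{dist}(0,\partial\mathcal U)$. Then (4) applies to all networks vanishing on $\mathcal U$, and the tangent neuron at a nearest boundary point is one of them.

The tangent neuron vanishes on the ball for a trivial reason, so one might expect the null measures of [DM] to obey a much stronger bound. They do not.

**Proposition 2.** *Let $\rho>R$ and let $\mu$ be uniform on the sphere of radius $\rho$. There is an interior $f\in\mathcal N_R$ with $\|f\|_{\mathcal R}\le1$ and $\|f\|_{L^2(\mu)}\ge c\,\tau_2(R,\mu)$.*

### 3.1 Links with sparse approximation bounds

Let $\operatorname{cost}_R(f)$ be the infimum of $\|g\|_{\mathcal R}$ over the networks $g$ that equal $f$ on $\mathcal B_R$. It is at most $\|f\|_{\mathcal R,\mathcal B_R}$.

**Corollary 1.** *Let $\mu$ be rotation-invariant with $\sigma^2=\int x_1^2\,d\mu<\infty$. For every network $f$ there is a sum $f_n$ of $n$ neurons and an affine function, depending on $f$ only through $f|_{\mathcal B_R}$, such that*
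$$\|f-f_n\|_{L^2(\mu)}\le\frac{\sigma\operatorname{cost}_R(f)}{\sqrt n}+3\,\tau_2(R,\mu)\|f\|_{\mathcal R}.$$

The second term is optimal up to the factor $3$ for any rule that sees only $f|_{\mathcal B_R}$, since such a rule cannot distinguish $\pm(x_1-R)_+$.

For $\mu=\operatorname{Unif}(\mathcal B_\rho)$ and $R=2\rho\sqrt{a\log n/(d-1)}$, the bound (5) makes this term at most $3\sigma n^{-a}\|f\|_{\mathcal R}$. The leading term then involves the cheapest representation on this small ball, in place of a representation on $\mathcal B_\rho$.

## 4 Networks that almost vanish on a ball

A finite-width approximation of a null measure is only small on the ball. To quantify the effect, define
$$\mathcal E_d(\epsilon,\sigma)=\sup\big\{\|f\|_{L^2(\gamma_\sigma)}:\ \|f\|_{\mathcal R}\le1,\ |f|\le\epsilon\text{ on }\mathcal B_{\sqrt d}\big\}.$$
The measure $\gamma_\sigma$ concentrates near the sphere of radius $\sigma\sqrt d$, so $\sigma$ is the factor by which we extrapolate.

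**Theorem 2.** *Let $\sigma>1$, $\theta=\frac2\pi\arcsin(\sigma^{-2})$ and $L=\log(1/\epsilon)$. For $0<\epsilon\le\epsilon_0(\sigma)$ and $d\ge d_0(\epsilon,\sigma)$,*
$$c_\sigma L^{-5/2}\epsilon^\theta\le\mathcal E_d(\epsilon,\sigma)\le C_\sigma L\,\epsilon^\theta .$$
*The upper bound holds whenever $d\ge CL^3$.*

The same arcsine exponent governs the extrapolation of completely monotone functions of one variable (Brown and Grabovsky, 2024). What is new here is the reduction of arbitrary networks to a problem of that type, with no loss in the dimension. The proof is in Appendix C.

## 5 The hypotheses cannot be removed

For Gaussian data, the tangent neuron has $L^1$ norm at most $e^{-R^2/2}$. Null measures can exceed this exponentially.

**Theorem 3.** *There is $c_0>0$ such that, for all sufficiently large $R$ and all $d\ge R^2$, some interior $f\in\mathcal N_R$ satisfies*
$$\|f\|_{\mathcal R}\le1,\qquad\|f\|_{L^1(\gamma_1)}\ge e^{-(1/2-c_0)R^2}.$$

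We place many disjoint bumps just outside the ball and modulate them so that their Fourier transforms overlap, as the segments of a Besicovitch set do. Random signs then reduce the norm. This adapts the idea behind Fefferman's (1971) counterexample for the ball multiplier, with a binary-digit construction as in Keich (1999). A product over many coordinates makes the gain exponential.

Next we drop rotation invariance. Call $\mu$ *subgaussian* if $\mu\{|\langle\omega,x\rangle|>y\}\le2e^{-y^2/2}$ for all unit vectors $\omega$ and all $y>0$. The uniform measure on $\{\pm1\}^d$ is an example.

**Theorem 4.** *Let $R\ge4$.*

(i) *Let $\mu$ be subgaussian and let $f$ vanish on $\mathcal B_R$. If $f$ is a network, then $\|f\|_{L^2(\mu)}\le CR^{-1}\|f\|_{\mathcal R}$. If $C_f<\infty$, then $\|f\|_{L^2(\mu)}\le CR^{-2}C_f$.*

(ii) *If $d\ge10R^2$, there are functions $f,g$ vanishing on $\mathcal B_R$, with $C_f\le1$ and $\|g\|_{\mathcal R}\le1$, such that $f,g\ge cR^{-2}$ at every point of $\{\pm1\}^d$.*

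The worst case over subgaussian data thus has exact order $R^{-2}$ in terms of $C_f$. In terms of the $\mathcal R$-norm it lies between $R^{-2}$ and $R^{-1}$, and we do not close this gap.

Part (ii) uses a translated positive-definite periodic function, a device from lattice transference arguments (Banaszczyk, 1993). Averages of periodic ridge functions on the cube also appear in Ardeshir et al. (2023). Theorems 3 and 4 are proved in Appendix D.

**Mode connectivity.** These results show how far the support assumption in [DM] can be relaxed. Adding an element of $\mathcal N_R$ of unit norm changes the root mean squared error by at most $e^{-R^2/4}$ on standard Gaussian data, and by $O(1/R)$ on any subgaussian data. Null measures therefore give nearly flat directions of the loss once $R$ is a large constant, in every dimension.

## 6 Conclusion

On rotation-invariant data and for $p\ge2$, cancellation between neurons never produces a larger effect outside a ball than one neuron of the same cost that misses the ball. Null measures come within a constant of this limit in $L^2$ on spheres. In $L^1$, and on Boolean data, null networks exceed it exponentially. The exact Gaussian exponent for $p=1$, and the exact subgaussian rate in the $\mathcal R$-norm, remain open.

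## Appendix A. Proofs of Section 2

We use the range and support theorems for the Radon transform (Helgason, 2011, Ch. I, Theorems 2.4 and 2.6) in the following form. Let $\psi\in C_c^\infty(\mathbb S^{d-1}\times(-R,R))$ be even. Suppose that for every $l\ge0$, the function $\int\psi(\omega,y)y^l\,dy$ is the restriction to the sphere of a homogeneous polynomial of degree $l$. Then $\psi$ is the Radon transform of some $\varphi\in C_c^\infty(\mathcal B_R)$.

**Lemma 1.** *Let $\nu$ be a finite signed measure, and let $(\omega_z,q_z)$ be a measurable family of unit vectors and uniformly bounded continuous functions on $[-R,R]$. Suppose that $\int q_z(\langle\omega_z,x\rangle)\,d\nu(z)=0$ on $\mathcal B_R$. Let $P$ be a polynomial of degree at most $j$ with the parity of $j$, and put*
$$Q(y)=\int P(\omega_z)q_z(y)\,d\nu(z),\qquad Q_j(y)=\tfrac12\big(Q(y)+(-1)^jQ(-y)\big).$$
*Then $Q_j$ is a polynomial of degree less than $j$ on $(-R,R)$. In particular, $Q_j=0$ if $j\le1$.*

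*Proof.* Let $\kappa\in C_c^\infty(-R,R)$ be even. The function $\psi(\omega,y)=P(\omega)\kappa^{(j)}(y)$ is even. Its $l$-th moment vanishes unless $l\ge j$ and $l\equiv j\pmod 2$. In that case the moment is a multiple of $P$, which agrees on the sphere with a homogeneous polynomial of degree $l$.

Integrating the hypothesis against the corresponding $\varphi$ gives $\int Q\kappa^{(j)}=0$, and so $\int Q_j\kappa^{(j)}=0$. The even distribution $Q_j^{(j)}$ therefore annihilates all even test functions, so it is zero. ∎

***Proof of Proposition 1.*** Let $\alpha$ be even and satisfy (2). Apply Lemma 1 with $q_{(\omega,b)}(y)=(y-b)_+$, with $P=Y$ a spherical harmonic of degree $k$, and with $j=k$. The measure $Q''=\int Y(\omega)\,d\alpha(\omega,\cdot)$ has the parity of $k$, so it equals $Q_k''$. It therefore has a polynomial density of degree less than $k-2$ with the parity of $k$.

Convolve $\alpha$ in the variable $\omega$ with the probability kernel proportional to $(1+\langle\omega,\omega'\rangle)^m$. By the Funk–Hecke formula, the result is a finite linear combination of the harmonic components of $\alpha$, so it lies in $\operatorname{span}(A)$. It converges weakly to $\alpha$ as $m\to\infty$.

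Flipping the negative biases shows that $\alpha$ represents an interior null network. Conversely, let $f$ be given by (3) with $\alpha$ carried by $0<b<R$. Apply Lemma 1 with $P=1$, $j=0$, and with $P=\omega_i$, $j=1$. In each case $Q_j=0$, and also $Q(y)=0$ for $y\le0$. Hence $Q=0$, and $\int P(\omega)\,d\alpha(\omega,\cdot)=0$.

It follows that $\int(\langle\omega,x\rangle-b)\,d\alpha=0$ for all $x$. The even symmetrization of $\alpha$ therefore represents $f$ with no affine term. ∎

## Appendix B. Proofs of Section 3

**Lemma 2.** *Let $\nu$ be a finite signed measure on $(\mathbb S^{d-1}\times(0,\infty))^2$. Suppose that*
$$h(x)=\int\mathbf 1\{\langle\omega,x\rangle>b\}\,\mathbf 1\{\langle\omega',x\rangle>b'\}\,d\nu$$
*vanishes almost everywhere on $\mathcal B_R$. Then $|\mathbb Eh(X)|\le\|\nu\|\,\mathbb P(X_1>R)$ for every rotation-invariant random vector $X$.*

*Proof.* **Reduction to the plane.** Fix $(\omega,b),(\omega',b')$ and a two-dimensional subspace $E$ containing $\omega$ and $\omega'$. Let $\vartheta\in[0,\pi]$ be the angle between these vectors. On the circle of radius $r$ in $E$, the two half-spaces cut out arcs centered at $\omega$ and $\omega'$, with half-angles
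$$a(r)=\arccos\min(b/r,1),\qquad a'(r)=\arccos\min(b'/r,1).$$
Both are less than $\pi/2$. The fraction of the circle lying in both arcs is thus
$$K(r)=\frac1{2\pi}\Big(\min\{2a(r),\ 2a'(r),\ a(r)+a'(r)-\vartheta\}\Big)_+ .\tag{6}$$
Put $K(0)=0$ and $\Phi(r)=\int K(r)\,d\nu$. The function $\Phi$ is bounded and continuous.

The projection of $X$ onto $E$ is rotation-invariant in $E$. Its length has the law of $Z=(X_1^2+X_2^2)^{1/2}$, whichever plane $E$ is used. By Fubini's theorem,
$$\mathbb Eh(X)=\mathbb E\Phi(Z).\tag{7}$$

**The function $\Phi$ vanishes on $[0,R]$.** Apply (7) with $X$ uniform on $\mathcal B_r$, where $r\le R$. This gives
$$\int_0^{r^2}\Phi(\sqrt u)\,(r^2-u)^{d/2-1}\,du=0 .$$
So the Riemann–Liouville integral of order $d/2$ of $u\mapsto\Phi(\sqrt u)$ vanishes on $[0,R^2]$. Applying the same operator once more shows that the $d$-fold iterated integral vanishes there. Differentiating $d$ times proves the claim.

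**Growth beyond $R$.** Let $r>R$ and $\lambda=\arccos(R/r)$. We claim that $0\le a(r)-a(R)\le\lambda$. The first inequality holds by monotonicity, and the second is immediate if $b\ge R$. If $b<R$, it follows from
$$\cos a(r)=\cos a(R)\cos\lambda\ge\cos(a(R)+\lambda).$$
The same holds for $a'$. By (6), $0\le K(r)-K(R)\le\lambda/\pi$. Since $\Phi(R)=0$,
$$|\Phi(r)|\le\|\nu\|\,\frac{\arccos(R/r)}\pi=\|\nu\|\,\mathbb P(X_1>R\mid Z=r).$$
Substituting this in (7) finishes the proof. ∎

***Proof of Theorem 1.*** By scaling, take $R=1$. Fix a representation (3). Minkowski's inequality bounds $\|f_{\rm out}\|_{L^p(\mu)}$ by $\tau_p$ times the mass of $|\alpha|$ on $b\ge1$. For (4) it therefore suffices to treat $f=f_{\rm in}$ with $\|\alpha\|=1$. By conditioning on $|X|$, we may assume that $X\sim\mu$ is bounded.

Define
$$g(x)=\int b\,\mathbf 1\{\langle\omega,x\rangle>b\}\,d\alpha,\qquad f_t(x)=tf(x/t)\quad(t\ge1).$$
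Since $(y-tb)_+=\int_t^\infty b\,\mathbf 1\{y>ub\}\,du$, we have
$$f_t(x)=\int_t^\infty g(x/u)\,du.\tag{8}$$
For $x\in\mathcal B_1$, the left side is zero for all $t\ge1$. The integrand is right-continuous in $u$, so $g=0$ on $\mathcal B_1$.

The product $g(x/u)g(x/u')$ therefore vanishes on the ball of radius $\max(u,u')$. It has the form required in Lemma 2, with total variation at most one because $0<b<1$. Hence
$$\mathbb Ef_t(X)^2\le\int_t^\infty\!\!\int_t^\infty\mathbb P\big(X_1>\max(u,u')\big)\,du\,du'=\mathbb E(X_1-t)_+^2 .$$
Taking $t=1$ proves the case $p=2$.

Since $|g|\le1$, (8) also gives $|f-f_{1+s}|\le s$. Thus, for every $s\ge0$,
$$\mathbb E\big(|f(X)|-s\big)_+^2\le\mathbb Ef_{1+s}(X)^2\le\mathbb E\big((X_1-1)_+-s\big)_+^2 .$$
For $2<p<\infty$, integrate this in $s$ using
$$y^p=\tfrac12p(p-1)(p-2)\int_0^\infty(y-s)_+^2\,s^{p-3}\,ds\qquad(y\ge0).$$
This proves (4) for finite $p$ and every $\mu$. The case $p=\infty$ follows by letting $p\to\infty$.

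For the gradient, return to the full representation (3). Hyperplanes with $b>0$ are null both for $\mu$ and for Lebesgue measure. By Fubini's theorem and dominated convergence,
$$\nabla f(x)=\int\omega\,\mathbf 1\{\langle\omega,x\rangle>b\}\,d\alpha$$
almost everywhere for both measures. Apply Lemma 2 to $|\nabla f|^2$, with $d\nu=\langle\omega,\omega'\rangle\,d\alpha(\omega,b)\,d\alpha(\omega',b')$. ∎

***Proof of Proposition 2.*** Take $R=1$. We start from a null network with four directions and concentrate it near a boundary point by a projective map of the disc.

**Construction.** Let $\omega_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$. For $z_0\in\mathbb R$ and $z=(z_1,z_2)$, put
$$F(z_0,z)=-\sum_{j=0}^3(-1)^j\int_{-1}^1|\langle\omega_j,z\rangle-bz_0|\,db .$$
For $z_0>0$ we have $\int_{-1}^1|y-bz_0|\,db=z_0+\big(y^2-(|y|-z_0)_+^2\big)/z_0$. Also $\sum_j(-1)^j\langle\omega_j,z\rangle^2=0$. Hence
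$$F(z_0,z)=\frac1{z_0}\sum_{j=0}^3(-1)^j\big(|\langle\omega_j,z\rangle|-z_0\big)_+^2\qquad(z_0>0).\tag{9}$$

Set $K=18$, $s=(\rho^2-1)/d$ and $\kappa=100K^2\min(1,s)$. With $u=\kappa(1+x_1)$ and $w=x_1-1$, define
$$f(x)=F(z_0,z),\qquad z_0=u-w,\quad z_1=u+w,\quad z_2=2\sqrt\kappa\,x_2 .$$
We have $z_0^2-|z|^2=4\kappa(1-x_1^2-x_2^2)$, and $z_0>0$ on the open unit disc. So $(x_1,x_2)\mapsto z/z_0$ is a projective bijection of that disc onto itself.

Consequently $f$ vanishes on $\mathcal B_1$, and each hyperplane $\langle\omega_j,z\rangle=bz_0$ with $|b|<1$ meets $\mathcal B_1$. Thus $f$ is interior. The affine functions $z_0,z_1,z_2$ have gradients bounded by an absolute constant, so $\|f\|_{\mathcal R}\le C$.

**Comparison with the tangent neuron.** Consider the region
$$D=\{x_1>1,\quad s/K\le x_1^2-1\le Ks,\quad x_2^2\le Ks\}.$$
On $D$ we have $w/u\le\min(1,Ks)/\kappa\le1/12$. We also have $x_2^2/x_1^2\le K^2\min(1,s)$, which gives $|z_2|\le u/5$. Therefore $|z_2|\le z_0$ and $z_1+|z_2|\le\sqrt2z_0$, so only the term $j=0$ survives in (9). On $D$,
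$$\frac{f(x)}{x_1-1}=\frac{4w}{u-w}\ge\frac{x_1^2-1}{\kappa x_1^2}\ge\frac1{200K^3}.$$

**The mass of $D$.** Let $\tilde\mu$ be the probability measure proportional to $(x_1-1)_+^2\,d\mu$. It remains to show that $\tilde\mu(D)\ge1/2$. Under $\tilde\mu$, the variable $W=(x_1^2-1)/(\rho^2-1)$ has density proportional to
$$\frac{W^2(1-W)^{(d-3)/2}}{x_1(1+x_1)^2}.$$
Its ratio to the $\operatorname{Beta}(3,\frac{d-1}2)$ density is decreasing, so $\mathbb EW\le6/(d+5)$. Its ratio to the $\operatorname{Beta}(\frac32,\frac{d-1}2)$ density is proportional to $\sqrt{1-x_1^{-2}}\,\frac{x_1-1}{x_1+1}$, which is increasing, so $\mathbb EW^{-1}\le d$. Finally,
$$\mathbb E[x_2^2\mid x_1]=\frac{\rho^2-x_1^2}{d-1}\le2s.$$
Three applications of Markov's inequality give $\tilde\mu(D^c)\le(6+1+2)/K=1/2$. ∎

***Proof of Corollary 1.*** Choose a network $g$ equal to $f$ on $\mathcal B_R$, with a representing measure $\beta$ such that $\|\beta\|\le\sqrt2\operatorname{cost}_R(f)$. If the cost is zero, then $f$ is affine on the ball and we take $\beta=0$.

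We have $f-g\in\mathcal N_R$ and $\|f-g\|_{\mathcal R}\le3\|f\|_{\mathcal R}$. Theorem 1 bounds $\|f-g\|_{L^2(\mu)}$ by the second term.

Sample $n$ neurons independently from $|\beta|/\|\beta\|$, give them weights $\pm\|\beta\|/n$ according to the sign of $\beta$, and keep the affine part of $g$. Each neuron has squared $L^2(\mu)$ norm at most $\sigma^2/2$. Hence $\mathbb E\|g-f_n\|_{L^2(\mu)}^2\le\|\beta\|^2\sigma^2/(2n)$, and some sample achieves the first term. ∎

## Appendix C. Proofs of Section 4

***Proof of Theorem 2.*** Put $\eta=1/L$, which is small when $\epsilon$ is small.

**Upper bound.** Let $f$ be admissible, and take a representation (1) with $\|\alpha\|\le2$. Evaluating at $0$ gives $|v_0|\le1$. If $v\neq0$, evaluating at $\sqrt d\,v/|v|$ gives $|v|\le4$. Writing $\langle v,x\rangle$ as a difference of two neurons, we may assume that $v=0$ and $\|\alpha\|\le10$.

Expand $f^2$ and average each term over circles, as in the derivation of (7). This gives a function $\Phi$ with $|\Phi(r)|\le C(1+r^2)$ such that $\mathbb Ef(X)^2=\mathbb E\Phi(Z)$ for $X\sim N(0,I_d/s)$ and every $s>0$. For this $X$, the variable $Z^2/2$ is exponential with rate $s$. Therefore
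$$M(s):=\frac1s\,\mathbb Ef(X)^2=\int_0^\infty\Phi(\sqrt{2u})\,e^{-su}\,du .$$
The right side is holomorphic for $\operatorname{Re}s>0$, and it is bounded by $CL^2$ for $\operatorname{Re}s\ge\eta$.

For real $s\ge1+\eta$, the chi-squared tail bound gives $\mathbb P(|X|\ge\sqrt d)\le e^{-\eta^2d/8}$, and Minkowski's inequality gives $\mathbb Ef(X)^4\le C$. By Cauchy–Schwarz,
$$M(s)\le\epsilon^2+Ce^{-\eta^2d/16}\le2\epsilon^2\qquad\text{if }d\ge CL^3 .$$

In the half-plane $\operatorname{Re}s>\eta$ slit along $[1+\eta,\infty)$, the harmonic measure of the slit is $\frac2\pi\operatorname{Re}\arcsin(s-\eta)$. At $s=\sigma^{-2}$ it is at least $\theta-C_\sigma\eta$. The two-constants theorem now gives $M(\sigma^{-2})\le C_\sigma L^2\epsilon^{2\theta}$.

**Lower bound.** Let $T(z)=\cosh(\frac{2L}\pi\arccos z)$. Since $\cosh$ is even, $T$ extends holomorphically across $[1,\infty)$ to the half-plane $\operatorname{Re}z>0$. There $|T|\le1/\epsilon$, and on $[1,\infty)$ we have $|T|\le1$. Define
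$$h(z)=\frac{\epsilon}{(2+z)^2}\,T\Big(\frac{1+\eta}{z+\eta}\Big),\qquad\operatorname{Re}z>-\eta .$$
Then $|h(z)|\le|2+z|^{-2}$, $|h|\le\epsilon$ on $[0,1]$, and $h(\sigma^2)\ge c_\sigma\epsilon^\theta$.

Laplace inversion along $\operatorname{Re}z=-\eta/2$ gives a real function $w$ with $|w(t)|\le Ce^{-\eta t/2}$ and $h(z)=\int_0^\infty e^{-tz}w(t)\,dt$ for $z\ge0$. Put
$$q(y)=\int_0^\infty\cos(\sqrt{2t}\,y)\,w(t)\,dt .$$
Then $|q''|\le CL^2$, and $\mathbb Eq(rG)=h(r^2)$ for $G\sim N(0,1)$.

Let $\tilde q$ be the $C^1$ function that equals $q$ for $|y|\le2\sigma\sqrt L$ and is affine on the two remaining rays. It satisfies
$$\int|\tilde q''|\le C_\sigma L^{5/2},\qquad|q(y)-\tilde q(y)|\le CL^2\big(|y|-2\sigma\sqrt L\big)_+^2 .$$
Hence, for $0\le r\le\sigma$ and small $\epsilon$,
$$|\mathbb E\tilde q(rG)-h(r^2)|\le C_\sigma L^2e^{-2L}\le\epsilon .$$

Define $f(x)=\mathbb E_\omega\tilde q(\langle\omega,x\rangle)$, with $\omega$ uniform on the sphere. Then $\|f\|_{\mathcal R}\le C_\sigma L^{5/2}$ and
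$$\|f\|_{L^2(\gamma_\sigma)}\ge\int f\,d\gamma_\sigma=\mathbb E\tilde q(\sigma G)\ge c_\sigma\epsilon^\theta-\epsilon .$$
The function $\tilde q$ is Lipschitz, and $\sqrt d\,\omega_1\to G$ in the Wasserstein-1 distance. So $|f|\le3\epsilon$ on $\mathcal B_{\sqrt d}$ for large $d$. Dividing $f$ by $C_\sigma L^{5/2}$ completes the proof, because $\theta<1$. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Theorem 3

Let $\Lambda\ge2$ be an even integer, to be fixed below. Put $k=\Lambda^3$ and $I=\{0,\dots,2^k-1\}$.

**Lemma 3.** *There is a function $\eta:I\to\mathbb R$ such that, for each $|s|\le\Lambda$, the points $sa+\eta(a)$, $a\in I$, meet at most $26\cdot2^k/\Lambda^2$ of the intervals $[m,m+1)$, $m\in\mathbb Z$.*

*Proof.* Put $s_i=\Lambda(4i/k-3)$. For $a=\sum_{i<k}e_i2^i$ with $e_i\in\{0,1\}$, set $\eta(a)=-\sum_ie_i2^is_i$. Then
$$sa+\eta(a)=\sum_{i<k}e_i2^i(s-s_i).$$
Choose an integer $j\in[k/2,k]$ with $|s-s_j|\le4\Lambda/k$. The terms with $i<j$ contribute, in absolute value, at most
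$$\frac{4\Lambda}k\sum_{i<j}2^i(j-i+1)\le\frac{12\Lambda2^j}k .$$
The remaining digits can be chosen in $2^{k-j}$ ways. The number of intervals met is therefore at most $2^{k-j}(24\Lambda2^j/k+2)\le26\cdot2^k/\Lambda^2$. ∎

**The bumps.** Let $N=\lfloor R^2/(2\cdot4^k)\rfloor$, with $R$ large enough that $N\ge4$. The squared norm takes at most $R^2$ values on $I^N$. So there is a set $\mathcal A\subseteq I^N$ of vectors of equal norm with $|\mathcal A|\ge2^{kN}/R^2$. For $a\in\mathcal A$ put $y_0=(R^2-|a|^2)^{1/2}$. This number does not depend on $a$, and $2^k\sqrt N\le y_0\le R$.

Fix a smooth probability density $\psi$ supported in $(-\frac12,\frac12)$. Let $\phi$ be the $N$-fold convolution of $\mathbf 1_{[0,1]}$. For $(y,x)\in\mathbb R\times\mathbb R^N$, define
$$\ell_a=y_0(y-y_0)+\langle a,x-a\rangle,\qquad F_a(y,x)=\phi(\ell_a)\prod_{j=1}^N\psi(x_j-a_j)e^{i\eta(a_j)x_j}.$$
These functions have disjoint supports, and $\int|F_a|=1/y_0$.

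On the support of $F_a$ we have $0\le\ell_a\le N$ and $|x_j-a_j|\le\frac12$, hence $|y-y_0|\le\sqrt N$. Therefore
$$y^2+|x|^2=R^2+2\ell_a+(y-y_0)^2+|x-a|^2\in[R^2,\ R^2+4N].$$
For any choice of signs, $F=\sum_{a\in\mathcal A}\pm F_a$ thus vanishes on $\mathcal B_R$, is supported in $\mathcal B_{2R}$, and satisfies
$$\|F\|_{L^1(\gamma_1)}\ge R^{-3}\,2^{kN}(2\pi)^{-(N+1)/2}e^{-2N}e^{-R^2/2}.\tag{10}$$

**The Fourier cost.** Write $\phi(t)=\int e^{ist}\check\phi(s)\,ds$, and likewise for $\psi$. Then
$$|\check\phi(s)|\le\min(1,2/|s|)^N,\qquad|\check\psi(t)|\le C(1+|t|)^{-4}.$$
We have $F_a=\iint H_a(s,\xi)\,e^{i(sy_0y+\langle\xi,x\rangle)}\,d\xi\,ds$, where
$$|H_a(s,\xi)|=|\check\phi(s)|\prod_{j=1}^N\big|\check\psi(\xi_j-sa_j-\eta(a_j))\big| .$$

Let $n_m(s)$ be the number of $a\in I$ with $sa+\eta(a)\in[m,m+1)$. Grouping the terms by interval gives
$$\Big(\sum_{a\in I}|\check\psi(t-sa-\eta(a))|^2\Big)^{1/2}\le S_s(t):=C\sum_m\frac{\sqrt{n_m(s)}}{(1+|t-m|)^4}.$$
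Put $J(s)=\int S_s$. We always have $J(s)\le C2^k$. For $|s|\le\Lambda$, Lemma 3 and Cauchy–Schwarz improve this to $J(s)\le C2^k/\Lambda$. Moreover, $n_m(s)>0$ implies $|m|\le C_\Lambda(1+|s|)$, so
$$\int t^2S_s(t)\,dt\le C_\Lambda(1+s^2)J(s).$$

Choose the signs independently and uniformly. Enlarging $\mathcal A$ to $I^N$ inside the square root,
$$\mathbb E\Big|\sum_{a\in\mathcal A}\pm H_a\Big|\le\Big(\sum_{a\in\mathcal A}|H_a|^2\Big)^{1/2}\le|\check\phi(s)|\prod_{j=1}^NS_s(\xi_j).$$
Integrate this against $s^2y_0^2+|\xi|^2$. For some choice of signs,
$$C_F\le C_\Lambda R^2\int(1+s^2)\,|\check\phi(s)|\,J(s)^N\,ds\le C_\Lambda R^2\Big(\frac{C2^k}\Lambda\Big)^N.\tag{11}$$
In the last step, the factor $\Lambda^{-N}$ comes from $J$ when $|s|\le\Lambda$, and from $\check\phi$ when $|s|>\Lambda$.

**Conclusion.** By (10) and (11), there is an absolute constant $C_1$ such that
$$\frac{\|F\|_{L^1(\gamma_1)}}{C_F}\ge c_\Lambda R^{-5}\Big(\frac\Lambda{C_1}\Big)^Ne^{-R^2/2}.$$
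Fix $\Lambda\ge2C_1$. Then $k$ is an absolute constant, so $N\ge cR^2$.

Replace $F$ by its real or imaginary part, which loses at most a factor of two. Apply (F) on $\mathcal B_{2R}\subseteq\mathbb R^{N+1}$, and regard the resulting network as a function on $\mathbb R^d$. After normalization we obtain $f\in\mathcal N_R$, with a representing measure of mass at most one, such that $\|f\|_{L^1(\gamma_1)}\ge e^{-(1/2-2c_0)R^2}$ for some $c_0>0$ and all large $R$. Since $\|f_{\rm out}\|_{L^1(\gamma_1)}\le e^{-R^2/2}$, the interior network $f_{\rm in}$ proves the theorem. ∎

### D.2 Proof of Theorem 4

**Part (i).** In both cases we write $f(x)=\int q_z(\langle\omega_z,x\rangle)\,d\nu(z)$ on $\mathbb R^d$.

- For a network, use (3). Then $\nu=\alpha$, and each $q_z$ is $1$-Lipschitz with $q_z(0)=0$.
- If $C_f<\infty$, write $f$ as an integral of cosines and subtract the first-order Taylor polynomial of each one at the origin. This leaves $f$ unchanged, because $f(0)=0$ and $\nabla f(0)=0$. After rescaling, $\|\nu\|\le C_f$, $|q_z''|\le1$ and $q_z(0)=q_z'(0)=0$.

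Let $m=\lfloor R^2/8\rfloor\ge2$. Let $t$ be a random angle in $[-\pi,\pi]$ distributed according to a Jackson kernel. Its density is an even nonnegative trigonometric polynomial of degree at most $m$, and $\mathbb Et^2\le C/m^2$. Define
$$(Vq)(R\cos\vartheta)=\mathbb E\,q(R\cos(\vartheta+t)).$$
This is the polynomial
$$Vq(y)=\sum_{j\le m}\mathbb E[\cos jt]\;c_j(q)\,T_j(y/R),$$
where $T_j$ is the $j$-th Chebyshev polynomial and $c_j(q)$ is the $j$-th Chebyshev coefficient of $q$ on $[-R,R]$.

Fix any $x\in\mathbb R^d$, and apply Lemma 1 with $P(\omega)=T_j(\langle\omega,x\rangle/R)$. It gives $c_j(Q)=c_j(Q_j)=0$. Summing over $j$ shows that $\int(Vq_z)(\langle\omega_z,x\rangle)\,d\nu=0$. Therefore
$$f(x)=\int(q_z-Vq_z)(\langle\omega_z,x\rangle)\,d\nu(z)\qquad\text{for all }x\in\mathbb R^d.\tag{12}$$

On $[-R,R]$, the first case gives $|q_z-Vq_z|\le R\,\mathbb E|t|\le C/R$. In the second case, Taylor's formula and the identity $\mathbb E\cos(\vartheta+t)=\cos\vartheta\,\mathbb E\cos t$ give $|q_z-Vq_z|\le R^2\mathbb Et^2\le C/R^2$.

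For $|y|>R$, Chebyshev's growth bound for polynomials gives, in both cases,
$$|q_z-Vq_z|(y)\le2R^2(2|y|/R)^m\le2R^2e^{my^2/R^2}\le2R^2e^{y^2/8}.$$
If $Y=\langle\omega,X\rangle$ with $X\sim\mu$, then
$$\mathbb E\big[e^{Y^2/4};\,|Y|>R\big]\le e^{-R^2/8}\,\mathbb Ee^{3Y^2/8}\le Ce^{-R^2/8}.$$
The range $|y|>R$ thus contributes at most $CR^2e^{-R^2/16}\le C/R^2$ to the $L^2$ norm. Minkowski's inequality in (12) proves both bounds.

**Part (ii).** Let $\chi$ be the $2$-periodization of the autocorrelation of a nonnegative smooth bump supported in $(-\frac14,\frac14)$, normalized so that $\chi(0)=1$. It is even and nonnegative, and it is supported within distance $\frac12$ of $2\mathbb Z$. Its Fourier coefficients are nonnegative and sum to one.

With $m=\lceil9R^2\rceil\le d$, put
$$F(x)=\prod_{j=1}^m\chi(x_j-1)=\sum_\xi a_\xi\cos\langle\xi,x\rangle .$$
Then $\sum|a_\xi|=1$ and $C_F=m|\chi''(0)|$. We have $F=1$ on $\{\pm1\}^d$. If $F(x)\ne0$, then $|x_j|\ge\frac12$ for all $j\le m$, so $F$ vanishes on $\mathcal B_{3R/2}$. Take $f=F/C_F$.

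For the network, fix a smooth $w\ge0$ supported in $[\frac12,\frac32]$ with $w(1)>0$. Put
$$G(x)=\int w(u)F(ux)\,du=\sum_\xi a_\xi W(\langle\xi,x\rangle),\qquad W(y)=\int w(u)\cos(uy)\,du .$$
The function $G$ vanishes on $\mathcal B_R$. Since $W$ is a fixed Schwartz function,
$$\|G\|_{\mathcal R}\le\|W''\|_{L^1}\sum_\xi|a_\xi||\xi|\le C\sqrt m .$$
At every point of the cube, $G=\int w(u)\chi(u-1)^m\,du\ge c/\sqrt m$, because $\chi(u)\ge1-Cu^2$. Take $g=G/(C\sqrt m)$. ∎
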